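\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\Sig}{\Sigma}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\del}{\delta}
\newcommand{\p}{\partial}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tes}{\hat\theta_N}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title[Quasi-likelihood analysis with arbitrary numbers of observations]
{Gaussian quasi-likelihood analysis for L\'evy-driven mixed-effects models: arbitrary numbers of observations and sharp moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

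\begin{document}

\begin{abstract}
We study the Gaussian quasi-maximum likelihood estimator in a linear mixed-effects model with L\'evy-driven integrated Ornstein--Uhlenbeck noise. Imamura and Masuda obtained its second-order expansion, asymptotic normality and tail-probability estimate, assuming bounded numbers $n_i$ of observations per individual, moments of all orders, and convergent design averages. We prove these results for unbounded $n_i$, under fourth moments, and without design limits. Two equivalences show how far such an extension can go. For bounded $n_i$, the tail estimate of order $m>2$ holds if and only if the noise has weak moments of order $m+2$. For evenly spread sampling times and a driving process with jumps, the estimator is consistent if and only if $\max_i n_i^{1/4}/\sum_i n_i^{1/4}\to0$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
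In a longitudinal study, some individuals may be seen a handful of times while others are monitored almost continuously. Taylor, Cumberland and Sy \cite{TCS} modelled the serial correlation of such data by adding an integrated Ornstein--Uhlenbeck (OU) process to the linear mixed-effects model. Local likelihood theory for the Gaussian version is given in \cite{IMT}.

Imamura and Masuda \cite{IM} let all sources of randomness be non-Gaussian and studied the Gaussian quasi-maximum likelihood estimator (GQMLE) $\tes$ based on $N$ individuals. Their main result \cite[Theorem 2.9]{IM} consists of a second-order stochastic expansion, asymptotic normality, and the estimate
\begin{equation}\label{tail}
\sup_N P\big[\sqrt N|\tes-\theta_0|>r\big]\le C_mr^{-m},\qquad r>0,
\end{equation}
for every $m>0$. It requires that the numbers $n_i$ of observations per individual be bounded, that the noise have moments of all orders, and that several design averages converge at rate $\sqrt N$. They point out that the last condition is hard to verify.

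Growing cluster sizes have been treated in other non-Gaussian models. Jiang \cite{Jiang} considered variance-component models. Lyu and Welsh \cite{LW} obtained mixed rates for a root of the likelihood equations in the nested-error model under $4+\del$ moments. Dicker and Erdogdu \cite{DE} gave finite-sample bounds for variance components with sub-Gaussian effects, and Delattre and Masuda \cite{DM} studied mixed-effects diffusions observed at high frequency. These works do not cover a latent L\'evy-driven process observed with error. To our knowledge, \cite{IM} is the best available result for that model.

We remove the three requirements of \cite{IM} together. Our results are as follows.
\begin{itemize}
\item Theorem \ref{main} gives the expansion, asymptotic normality and a Fuk--Nagaev tail bound for the global maximizer under $q\ge4$ moments. The $n_i$ may grow at any speed and the sampling times may cluster in any way. The components of the estimator then have different rates.
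\item Theorem \ref{moments} shows that, for bounded $n_i$ and $m>2$, the estimate \eqref{tail} is equivalent to a weak moment condition of order $m+2$. Bounding the $m$th moment of the quasi-score would require $2m$ moments.
\item Theorem \ref{balance} identifies the conditions that replace boundedness of the $n_i$. If the driving process has jumps and the sampling times are evenly spread, the covariance parameters are estimated consistently exactly when $\max_in_i^{1/4}=o(\sum_in_i^{1/4})$. They are estimated at rate $\sqrt N$ exactly when $N\sum_in_i^{1/2}=O((\sum_in_i^{1/4})^2)$. For a Wiener driver neither condition is needed.
\end{itemize}
The last result has a counterpart in volatility estimation. There, the Gaussian quasi-likelihood of one densely observed noisy path targets the quadratic variation of that path \cite{Xiu,CP}, which is random in the presence of jumps.

\subsection{Setup and objective}
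For $i\le N$ and $0<t_{i1}<\dots<t_{in_i}\le T$, with $T$ fixed, we observe
\[
Y_{ij}=X_{ij}^\top\beta+Z_{ij}^\top b_i+W_i(t_{ij})+\ep_{ij},
\qquad\text{that is,}\qquad Y_i=X_i\beta+Z_ib_i+W_i+\ep_i .
\]
The times and covariates are non-random and may depend on $N$. The elements $b_i,W_i,\ep_i$, $i\le N$, are mutually independent and are specified as follows.
\begin{itemize}
\item The $b_i$ are identically distributed and centered, with covariance matrix $\Psi(\gamma)$.
\item $W_i(t)=\int_0^t\zeta_i(s)ds$, where $\zeta_i$ is the stationary solution of $d\zeta_i=-\lam\zeta_idt+\sigma dL_i$. The $L_i$ are copies of a centered two-sided L\'evy process with $\var[L_1(1)]=1$ and L\'evy measure $\nu$. We put $\kappa:=\int z^4\nu(dz)$, so that $\kappa=0$ exactly in the Wiener case.
\item The vector $\ep_i$ is centered with covariance matrix $\sigma_\ep^2I$. There is a fixed random variable $\ep$ with $P[|\ep_{ij}|>x]\le P[|\ep|>x]$ for all $i,j,x$.
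\end{itemize}
We write $\theta=(\beta,v)$ and split $v$ into three blocks:
\[
v_1=(\gamma,\lam),\qquad v_2=\sigma^2,\qquad v_3=\sigma_\ep^2 .
\]
The parameter space $\Theta=\Theta_\beta\times\Theta_v$, with $\Theta_v=\Theta_\gamma\times\Theta_\lam\times\Theta_{\sigma^2}\times\Theta_{\sigma_\ep^2}$, is a product of bounded convex open sets, the last three lying in $(0,\infty)$. It contains the true value $\theta_0=(\beta_0,v_0)$.

We have $W_i=\sigma\int_{-\infty}^Tk_{i,\lam}(u)dL_i(u)$, where
\[
k_{i,\lam}(u):=\Big(e^{\lam(u\wedge0)}\lam^{-1}\big(1-e^{-\lam(t_{ij}-u_+)_+}\big)\Big)_{j\le n_i}.
\]
With $K_i(\lam):=\int_{-\infty}^Tk_{i,\lam}k_{i,\lam}^\top du$, the covariance matrix of $Y_i$ is
\[
\Sig_i(v)=Z_i\Psi(\gamma)Z_i^\top+\sigma^2K_i(\lam)+\sigma_\ep^2I .
\]
Our objective is to control the GQMLE with constants that depend neither on the $n_i$ nor on the spacing of the $t_{ij}$. The difficulty is that, in the presence of jumps, the variance of the quasi-score can be of larger order than the quasi-information.

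\subsection{Outline}
Section \ref{sec:joint} treats the joint estimator and Section \ref{sec:step} the stepwise one. Section \ref{sec:sharp} proves the two equivalences.

\subsection{Basic notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_p$ for the norm of $L^p(P)$, and $\one$ for a vector of ones. The derivative in the block $v_l$ is $\p_l$. True parameter values are suppressed, as in $\Sig_i$, $K_i$, $k_i$, and $\omega(u):=e^{\lam_0(u\wedge0)}$. The relation $a\lesssim b$ means $a\le Cb$, in the positive-semidefinite order for matrices, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants $c,C>0$ may depend on the fixed ingredients of the model and on the constants in the assumptions. They do not otherwise depend on $N$, $i$ or the design.

\section{Joint Gaussian quasi-likelihood analysis}\label{sec:joint}

Let $\tes$ be any measurable maximizer over $\overline\Theta$ of
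\[
\HH_N(\theta):=-\frac12\sum_i\big\{\log\det\Sig_i(v)+(Y_i-X_i\beta)^\top\Sig_i(v)^{-1}(Y_i-X_i\beta)\big\}.
\]
Put $e_i:=Y_i-X_i\beta_0$, $\XX:=\sum_iX_i^\top\Sig_i^{-1}X_i$ and $x:=\XX^{1/2}(\beta-\beta_0)$. Up to a term free of $\theta$,
\begin{equation}\label{decomp}
\HH_N(\theta)=-D(v)+M(v)+x^\top U(v)-\tfrac12x^\top B(v)x,
\end{equation}
where $D,M,U,B$ are the sums over $i$ of
\begin{align*}
D_i(v)&:=\tfrac12\big\{\log\det(\Sig_i(v)\Sig_i^{-1})+\tr(\Sig_i(v)^{-1}\Sig_i)-n_i\big\},\\
M_i(v)&:=-\tfrac12\big\{e_i^\top\Sig_i(v)^{-1}e_i-E[e_i^\top\Sig_i(v)^{-1}e_i]\big\},\\
U_i(v)&:=\XX^{-1/2}X_i^\top\Sig_i(v)^{-1}e_i,\qquad
B_i(v):=\XX^{-1/2}X_i^\top\Sig_i(v)^{-1}X_i\XX^{-1/2}.
\end{align*}
The following conditions are imposed for all large $N$, and only such $N$ are considered.

\begin{ass}\label{A1}
The map $\Psi$ has bounded continuous derivatives up to order four, and $\inf\Theta_\lam>0$. For some constant $C_0$, each individual is of one of two kinds.
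\begin{itemize}
\item \emph{Sparse:} $n_i+|Z_i|\le C_0$, and $\Sig_i(v)\ge I/C_0$ on $\Theta_v$.
\item \emph{Dense:} $n_i$ is arbitrary and $\ep_{i1},\dots,\ep_{in_i}$ are independent. Moreover, $Z_{ij}=z_i(t_{ij})$, where $\|z_i\|_{C^2[0,T]}\le C_0$ and the first component of $z_i$ is $1$.
\end{itemize}
If dense individuals occur, then $\Psi(\gamma)\ge I/C_0$ and $\sigma^2\wedge\sigma_\ep^2\ge1/C_0$ on $\Theta_v$.
\end{ass}

\begin{ass}\label{A2}
$E[|b_1|^q+|L_1(1)|^q+|\ep|^q]<\infty$ for some $q\ge4$.
\end{ass}

\begin{ass}\label{A3}
\leavevmode
\begin{enumerate}
\item $D(v)\gtrsim N|v-v_0|^2$ on $\Theta_v$.
\item $\lam_{\min}(\XX)\to\infty$ and $\sum_i\chi_i^2\lesssim1$, where
\[
\chi_i:=|\Sig_i^{-1/2}X_i\XX^{-1/2}|+\sqrt\kappa\,\sup_u|k_i(u)^\top\Sig_i^{-1}X_i\XX^{-1/2}|.
\]
\end{enumerate}
\end{ass}

Remark \ref{verify} below gives simple sufficient conditions for Assumption \ref{A3}. To define the rates, let
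\[
g_i(u):=k_i(u)^\top\Sig_i^{-1}K_i\Sig_i^{-1}k_i(u),\qquad \bar g_i:=\sup_ug_i(u),
\]
\[
f_i:=1+\tr\big((\Sig_i^{-1}K_i)^2\big)=1+\int_{-\infty}^Tg_i(u)du .
\]
For the three blocks of $v$, the information will be measured by
\[
J_1:=N,\qquad J_2:=\sum_if_i,\qquad J_3:=\sum_in_i,
\]
and the size of the quasi-score by $a_l:=(\sum_id_{il}^2)^{1/2}$, where
\[
d_{i1}:=1,\qquad d_{i2}:=(f_i+\kappa\bar g_i^2)^{1/2},\qquad d_{i3}:=n_i^{1/2}.
\]
The rates are
\begin{equation}\label{rates}
\rho_1:=N^{-1/2}+\rho_2,\qquad\rho_2:=a_2/J_2,\qquad\rho_3:=J_3^{-1/2}.
\end{equation}
If $\kappa=0$, then $\rho_2=J_2^{-1/2}\le N^{-1/2}$ for every design. The weight of individual $i$ is
\[
w_i:=\chi_i+\sum_{l=1}^3d_{il}/a_l,\qquad\text{and}\qquad\sum_iw_i^2\lesssim1 .
\]
Assumptions \ref{A1}--\ref{A3} are in force throughout this section.

\subsection{Design-free estimates for the covariance matrices}\label{sec:cov}

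We fix an individual and drop the index $i$. In this subsection the entries of $\Psi$ replace $\gamma$ as coordinates in the first block. They range over a small convex open neighborhood of the convex hull of $\Psi(\overline\Theta_\gamma)$. Call the resulting parameter domain $\mathcal O$. By concavity of $\lam_{\min}$, the lower bounds in Assumption \ref{A1} hold on $\mathcal O$ with $2C_0$ in place of $C_0$. In these coordinates $\Sig(v)$ is infinitely differentiable. Bounds on derivatives of order at most four pass to the original coordinates by the chain rule.

A \emph{word} is a finite product of factors $\Sig(v)^{-1}\p^\alpha\Sig(v')$. The points $v,v'\in\overline{\mathcal O}$ and the multi-index $\alpha$, which may be zero, can change from factor to factor. A factor has \emph{type $l$} if $\alpha$ involves block $l$. Constants may depend on the length of the word and on the multi-indices.

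For $u\in[-1,T]$, $x,y\in\mathbb R^n$ and $r\in\{1,2,\infty\}$, put
\[
h_u:=((t_j-u)_+)_{j\le n},\qquad\psi_y(u):=h_u^\top y,\qquad K_*:=\int_{-1}^Th_uh_u^\top du,
\]
\[
\|y\|_{(r)}:=\|\psi_y\|_{L^r[-1,T]},\qquad\|x\|_{(r)}^*:=\sup\{x^\top y:\|y\|_{(r)}\le1\}.
\]
These are norms because the $t_j$ are distinct, and $y^\top K_*y=\|y\|_{(2)}^2$.

The next lemma combines two known facts, whose short proofs we include. One is Ciesielski's sup-norm bound for projections onto linear splines \cite{Cie}. The other represents a regularized inverse as a determinantal average \cite[Theorem 1]{MDK}.

\begin{lem}\label{stab}
For a dense individual, $\Sig(v)\asymp I+K_*$ and $\pm\p^\alpha\Sig(v)\lesssim\Sig$. For $r\in\{1,2,\infty\}$ with conjugate exponent $r'$, and for every word $\Pi$,
\begin{equation}\label{eq:stab}
\|\Sig(v)^{-1}x\|_{(r)}\lesssim\|x\|_{(r')}^*,\qquad\|\Pi y\|_{(r)}\lesssim\|y\|_{(r)} .
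\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: structure of $\Sig(v)$.} We claim that
\begin{equation}\label{struct}
\Sig(v)=\sigma_\ep^2I+\sigma^2K_*+\Xi(v),\qquad
\Xi(v)=\iint_{[-1,T]^2}\varpi(v;u,u')h_uh_{u'}^\top du\,du',
\end{equation}
where $\varpi$ and each of its $v$-derivatives are bounded. The matrix $2\lam^3K(\lam)$ is generated by the kernel
\[
\lam(t+t')+e^{-\lam t}+e^{-\lam t'}-1-\cosh\lam(t-t')+\big(\sinh\lam|t-t'|-\lam|t-t'|\big).
\]
The kernel of $K_*$ is a polynomial plus $|t-t'|^3/12$. The terms $|t-t'|^3/12$ cancel in $K(\lam)-K_*$, whose kernel is therefore of class $C^4$. Hence the kernel of $\Xi(v):=Z\Psi Z^\top+\sigma^2(K(\lam)-K_*)$ has bounded continuous derivatives $\p_t^a\p_{t'}^{a'}$ for $a,a'\le2$, and so do its $v$-derivatives.

Every $z\in C^2[0,T]$ can be written as
\begin{equation}\label{taylor}
z(t)=\int_{-1}^T\varphi_z(u)(t-u)_+du,\qquad\sup|\varphi_z|\lesssim\|z\|_{C^2}.
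\end{equation}
Indeed, take $\varphi_z=z''$ on $[0,T]$. On $[-1,0)$ take the affine function with $\int_{-1}^0\varphi_z=z'(0)$ and $-\int_{-1}^0u\varphi_z=z(0)$. Applying this linear representation in both variables proves \eqref{struct}. In particular,
\begin{equation}\label{Xi}
|y^\top\p^\alpha\Xi(v)y'|\lesssim\|y\|_{(1)}\|y'\|_{(1)},\qquad|\one^\top y|\lesssim\|y\|_{(1)} .
\end{equation}

Let $\phi_y(u):=k_\lam(u)^\top y$. Direct integration gives, on $[0,T]$,
\[
\psi_y(u)=\phi_y(u)+\lam\int_u^T\phi_y(s)ds,\qquad
\phi_y(u)=\psi_y(u)-\lam\int_u^Te^{-\lam(s-u)}\psi_y(s)ds .
\]
For $u<0$ we have $\phi_y(u)=e^{\lam u}\phi_y(0)$ and $\psi_y(u)=\psi_y(0)-u\one^\top y$. It follows that
\begin{equation}\label{volterra}
\begin{gathered}
K_*\lesssim K(\lam)+\one\one^\top,\qquad\|k(u)\|_{(\infty)}^*\lesssim\omega(u),\\
\|y\|_{(\infty)}\lesssim\sup_u|k(u)^\top y|+|\one^\top y| .
\end{gathered}
\end{equation}
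Since $Z\Psi Z^\top\gtrsim\one\one^\top$, relations \eqref{struct}--\eqref{volterra} give the first two claims of the lemma. They also give $K(\lam)\lesssim K_*$.

\emph{Step 2: the reference matrix.} We show that, for every $a>0$,
\begin{equation}\label{three}
\|(aI+K_*)^{-1}x\|_{(\infty)}\le3\|x\|_{(1)}^* .
\end{equation}
For $S\subset\{1,\dots,n\}$, let $y^S$ be the vector supported on $S$ with $(K_*y^S)_j=x_j$ for $j\in S$. Differentiating the identity $\det(aI+K_*)=\sum_Sa^{n-|S|}\det(K_*)_{SS}$ in the matrix entries yields
\[
(aI+K_*)^{-1}x=\sum_S\frac{a^{n-|S|}\det(K_*)_{SS}}{\det(aI+K_*)}\,y^S .
\]
This is a convex combination, so it suffices to bound $y^S$ for nonempty $S$.

The functions $\psi_y$ with $y$ supported on $S$ are exactly the linear splines on $[-1,T]$ with knots $t_j$, $j\in S$, that vanish from the last knot on. Choose a node, either $-1$ or a knot other than the last, at which $|\psi_{y^S}|$ is maximal. Let $\psi_{y'}$ be the hat function at this node. On an adjacent cell of length $\ell$, the hat function has integral $\ell/2$ and squared $L^2$-norm $\ell/3$. Its inner product with the neighboring hat function is $\ell/6$. Thus
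\[
\tfrac13\|y^S\|_{(\infty)}\|y'\|_{(1)}\le\Big|\int\psi_{y^S}\psi_{y'}\Big|=|x^\top y'|\le\|x\|_{(1)}^*\|y'\|_{(1)},
\]
which proves \eqref{three}.

\emph{Step 3: perturbation.} Let $y=\Sig(v)^{-1}x$. The inequality $\|y\|_{(2)}^2\lesssim x^\top y$ gives the first bound in \eqref{eq:stab} for $r=2$. It also gives $\|y\|_{(1)}\lesssim\|y\|_{(2)}\lesssim\|x\|_{(1)}^*$. Now $(\sigma_\ep^2I+\sigma^2K_*)y=x-\Xi(v)y$, so \eqref{Xi} and \eqref{three} give the case $r=\infty$. The case $r=1$ follows by duality.

By H\"older's inequality, $K_*$ and $\p^\alpha\Xi(v')$ are bounded from $\|\cdot\|_{(r)}$ to $\|\cdot\|_{(r')}^*$. Hence $\Sig(v)^{-1}K_*$ and $\Sig(v)^{-1}\p^\alpha\Xi(v')$ are bounded in $\|\cdot\|_{(r)}$. So is
\[
\Sig(v)^{-1}=\sigma_\ep^{-2}\big\{I-\sigma^2\Sig(v)^{-1}K_*-\Sig(v)^{-1}\Xi(v)\big\}.
\]
By \eqref{struct}, every factor of a word is a bounded linear combination of these matrices.
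\end{proof}

\begin{lem}\label{words}
For every individual, $\Sig(v)\asymp\Sig$, and every word $\Pi$ satisfies the following.
\begin{enumerate}
\item The operator norm of $\Sig^{1/2}\Pi\Sig^{-1/2}$ is bounded, and
\[
|k(u)^\top\Pi y|\lesssim\omega(u)\big(|\Sig^{1/2}y|+\sup_s|k(s)^\top y|\big).
\]
\item $|\tr\Pi|\lesssim n$. The bound improves to $1$ if $\Pi$ has a factor of type 1, to $f^{1/2}n^{1/6}$ if it has a factor of type 2, and to $f$ if it has two factors of type 2.
\item $|k(u)^\top\Pi\Sig^{-1}k(u')|\lesssim n^{1/3}\omega(u)\omega(u')$. The factor $n^{1/3}$ can be replaced by $1$ if $\Pi$ has a factor of type 1, and by $1+\bar g$ if it has a factor of type 2.
\end{enumerate}
In particular, $f\lesssim1+\bar g\lesssim n^{1/3}$ and $d_2\lesssim n^{1/3}$.
\end{lem}

\begin{proof}
For a sparse individual, all matrices involved have bounded size and entries, and $|k(u)|\lesssim\omega(u)$. The claims are then immediate. Let the individual be dense. Part (1) follows from Lemma \ref{stab} and \eqref{volterra}, and it implies $|\tr\Pi|\lesssim n$.

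(2) A factor of type 1 equals $\Sig(v)^{-1}\p^\alpha\Xi(v')$. Rotate it to the end of the word, and call the product of the other factors $\Pi'$. By \eqref{struct} and \eqref{eq:stab},
\[
|\tr\Pi|\lesssim\int_{-1}^T\|\Pi'\Sig(v)^{-1}h_u\|_{(1)}du\lesssim\int_{-1}^T\|h_u\|_{(\infty)}^*du\lesssim1 .
\]

A factor of type 2 that is not of type 1 is either zero or $\Sig(v)^{-1}K(\lam')$. Put $\widetilde K:=\Sig^{-1/2}K_*\Sig^{-1/2}$. Since $0\le K(\lam')\lesssim K_*$, one such factor gives $|\tr\Pi|\lesssim\tr\widetilde K$, and two give $|\tr\Pi|\lesssim|\widetilde K|^2$. By \eqref{volterra} and $\one^\top\Sig^{-1}\one\lesssim1$, we have $|\widetilde K|^2\lesssim f$.

To bound the trace, write $\widetilde K=\mathcal J\mathcal J^*$ with $\mathcal J\varphi:=\Sig^{-1/2}\int\varphi(u)h_udu$. Replace $t\mapsto(t-u)_+$ by its linear interpolant on a uniform grid of $m=\lceil n^{1/3}\rceil$ cells in $[0,T]$. For each $t$ the error is $O(1/m)$, and it vanishes unless $u$ is in the cell of $t$. So $\mathcal J$ is within squared Hilbert--Schmidt distance $O(nm^{-3})=O(1)$ of an operator of rank at most $m+1$. The eigenvalues of $\widetilde K$ after the largest $m+1$ therefore have a bounded sum, and
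\[
\tr\widetilde K\lesssim m^{1/2}|\widetilde K|+1\lesssim f^{1/2}n^{1/6}.
\]

(3) Let $n(\ell)$ be the largest number of sampling times in an interval of length $\ell\le T$. On such an interval, $\psi_y$ differs from an affine function by at most $\ell\,n(\ell)^{1/2}|y|$. Hence $\|y\|_{(\infty)}^2\lesssim\ell^{-1}\|y\|_{(2)}^2+\ell^2n(\ell)|y|^2$. With \eqref{volterra} this gives
\begin{equation}\label{lever}
k(u)^\top\Sig^{-1}k(u)=\sup_{y\ne0}\frac{(k(u)^\top y)^2}{y^\top\Sig y}\lesssim\big(\ell^{-1}+\ell^2n(\ell)\big)\omega(u)^2 .
\end{equation}
Taking $\ell=Tn^{-1/3}$ and using (1) proves the general bound.

Next, put $y_u:=\Sig^{-1}k(u)$. By \eqref{eq:stab}, \eqref{Xi} and \eqref{volterra},
\[
\|y_u\|_{(1)}\lesssim\omega(u),\qquad
\|y_u\|_{(2)}^2\lesssim g(u)+(\one^\top y_u)^2\lesssim(1+\bar g)\omega(u)^2 .
\]
Splitting $\Pi$ at the distinguished factor, we can write
\[
k(u)^\top\Pi\Sig^{-1}k(u')=(\Pi_1y_u)^\top\p^\alpha\Sig(v')(\Pi_2y_{u'})
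\]
with words $\Pi_1,\Pi_2$. For type 1, apply \eqref{Xi} and \eqref{eq:stab} with $r=1$. For type 2, apply $K(\lam')\lesssim K_*$ and \eqref{eq:stab} with $r=2$.
\end{proof}

\subsection{Quasi-Kullback--Leibler divergence}

We return to the original coordinates and write $\del=v-v_0=(\del_1,\del_2,\del_3)$. Define a symmetric array by
\[
J_{ll}:=J_l,\qquad J_{12}=J_{13}:=N,\qquad J_{23}:=\sum_if_i^{1/2}n_i^{1/6}.
\]
The derivatives of $D_i$ are sums of traces of words. Since $\Sig_i(v)$ is affine in $\sigma^2$, two derivatives in $\sigma^2$ must fall on different factors. Lemma \ref{words}(2) therefore gives
\begin{equation}\label{Dder}
\sup_v|\p^\alpha\p_l\p_{l'}D(v)|\lesssim J_{ll'},\qquad|\alpha|\le2 .
\end{equation}
We also have
\begin{equation}\label{compat}
J_{23}\lesssim(NJ_3)^{1/2},\qquad J_{ll'}\rho_{l'}\lesssim J_l\rho_l\quad\text{for all }l,l'.
\end{equation}
The first bound follows from $f_i\lesssim n_i^{1/3}$. As $a_2\ge\sqrt N$, it settles the case $(l,l')=(2,3)$. The case $l=1$ holds because $\rho_1$ is the largest rate. The case $l'=1$ holds because $N\rho_1\le2a_2\lesssim a_3$. Finally, H\"older's inequality gives $J_{23}\le J_2^{1/2}J_3^{1/6}N^{1/3}$ and $a_2\lesssim J_3^{1/3}N^{1/6}$. Thus $J_{23}\rho_2\lesssim(J_3N/J_2)^{1/2}\le a_3$.

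Identifiability at the scale $N$ implies identifiability at the larger scales $J_2$ and $J_3$.

\begin{lem}\label{ident}
$D(v)\gtrsim\sum_lJ_l|\del_l|^2$ on $\overline\Theta_v$.
\end{lem}

\begin{proof}
Put $\|Q\|_i:=|\Sig_i^{-1/2}Q\Sig_i^{-1/2}|$. The eigenvalues of $\Sig_i(v)^{-1}\Sig_i$ stay in a compact subset of $(0,\infty)$, so $D_i(v)\asymp\|\Sig_i(v)-\Sig_i\|_i^2$. By Lemma \ref{words}(2),
\[
\|\Sig_i(v)-\Sig_i-\del_2K_i-\del_3I\|_i\lesssim|\del_1| .
\]
Since $\tr\Sig_i\lesssim n_i$, Jensen's inequality gives $\tr(\Sig_i^{-2})\gtrsim n_i$. Applying Lemma \ref{words}(2) to the cross term, we get
\[
\del_2^2+\|\del_2K_i+\del_3I\|_i^2\ge f_i\del_2^2+cn_i\del_3^2-Cf_i^{1/2}n_i^{1/6}|\del_2\del_3| .
\]
If $n_i$ exceeds a suitable constant, the last term is absorbed by the other two. Otherwise $f_i$ and $n_i$ are bounded. In both cases $f_i\del_2^2+n_i\del_3^2\lesssim D_i(v)+|\del|^2$. Sum over $i$ and use Assumption \ref{A3}(1).
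\end{proof}

The next lemma replaces the polynomial-type large deviation inequality of \cite{Yos} that is used in \cite{IM}. Treating the blocks one after another is familiar from mixed-rates asymptotics \cite{Rad,Yos}. Here it gives a deterministic bound on the whole parameter space.

\begin{lem}\label{determ}
Let $R\ge0$ and $\sqrt N\le a\le N\rho_1$. Suppose that a function $F$ satisfies
\[
|F(v)-F(v')|\le R\big(a|v_1-v_1'|+a_2|v_2-v_2'|+a_3|v_3-v_3'|\big)+R^2 .
\]
Then every maximizer $v_0+\del$ of $F-D$ over $\overline\Theta_v$ satisfies
\[
|\del_l|\lesssim R\rho_l\quad(l=1,2,3),\qquad|\del_1|\lesssim Ra/N+|\del_2| .
\]
The same holds on the whole space when $D$ is replaced by $\frac12\del^\top\p_v^2D(v_0)\del$.
\end{lem}

\begin{proof}
Regard $D$ as a function of $\del$. We use only Lemma \ref{ident} and \eqref{Dder}, both of which the quadratic form inherits.

First compare $\del$ with $0$. Young's inequality gives
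\[
J_2\del_2^2\lesssim R^2(a^2/N+a_2^2/J_2+1)\lesssim R^2J_2\rho_2^2,
\]
because $J_2\rho_2^2=a_2^2/J_2\ge1$ and $a^2/N\le2+2N\rho_2^2$.

Next compare $\del$ with $(0,\del_2,0)$. By \eqref{Dder},
\[
D(\del)-D(0,\del_2,0)\ge D(\del_1,0,\del_3)-C|\del_2|(N|\del_1|+J_{23}|\del_3|).
\]
Young's inequality and \eqref{compat} give $N|\del_1|^2+J_3\del_3^2\lesssim R^2a^2/N+N\del_2^2$. This proves both bounds on $\del_1$.

Finally compare $\del$ with $(\del_1,\del_2,0)$. We have
\[
D(\del)-D(\del_1,\del_2,0)\ge D(0,0,\del_3)-C|\del_3|(N|\del_1|+J_{23}|\del_2|).
\]
The last bracket is $O(Ra_3)$ by \eqref{compat} and the bounds already proved. Hence $J_3\del_3^2\lesssim R^2$.
\end{proof}

\subsection{Quasi-score function}

As in \cite{IM,Yos}, we control suprema by a Sobolev embedding. We choose a Hilbertian Sobolev space, so that no extra moments are needed. Let $\mathcal H$ be the vector-valued $L^2$-Sobolev space on $\mathcal O$ of a fixed integer order greater than $4+\frac12\dim\mathcal O$. Its norm dominates the sup-norms of all derivatives of order at most four \cite{AF}. In the coordinates of Section \ref{sec:cov}, define
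\[
\xi_i:=\big(U_i,\ a_1^{-1}\p_1M_i,\ a_2^{-1}\p_2M_i,\ a_3^{-1}\p_3M_i\big)\in\mathcal H,\qquad
R_N:=\Big\|\sum_i\xi_i\Big\|_{\mathcal H}.
\]
The $\xi_i$ are independent and centered. In the original coordinates, uniformly in $v$,
\begin{equation}\label{sob}
|\p^\alpha U|\lesssim R_N\quad(|\alpha|\le4),\qquad
|\p^\alpha\p_lM|\lesssim a_lR_N\quad(|\alpha|\le3).
\end{equation}

\begin{lem}\label{mom}
We have $\|\xi_i\|_{q/2}\lesssim w_i$. For each $\eta>0$ there is a decomposition $\xi_i=\xi_i'+\xi_i''$ into centered terms, independent across $i$, with $\|\xi_i'\|_q\le C_\eta w_i$ and $\|\xi_i''\|_{q/2}\le\eta w_i$.
\end{lem}

\begin{proof}
Drop the index $i$ and fix $p\ge2$. For the truncation argument we consider any triple $(b,L,\varepsilon)$ of independent centered elements with
\[
\|b\|_{2p}+\|L(1)\|_{2p}+\max_j\|\varepsilon_j\|_{2p}\le\mu .
\]
Here $L$ is a L\'evy process, continuous if $\kappa=0$, and $\varepsilon$ has independent coordinates if the individual is dense. Put $W:=\sigma_0\int k\,dL$ and $e:=Zb+W+\varepsilon$. Let $Q:=\p^\alpha\p_l(\Sig(v)^{-1})$, and let $y$ be a column of $\p^\alpha(\Sig(v)^{-1})X\XX^{-1/2}$. We claim that
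\begin{equation}\label{forms}
\|e^\top Qe-E[e^\top Qe]\|_p\lesssim\mu^2d_l,\qquad\|y^\top e\|_p\lesssim\mu\chi .
\end{equation}
For a sparse individual this follows from $\|e\|_{2p}\lesssim\mu$. Let the individual be dense. Lemma \ref{words}(1),(2) gives $|\Sig^{1/2}Q\Sig^{1/2}|\lesssim d_l$ and $|\Sig^{1/2}y|\lesssim\chi$.

Since $I+ZZ^\top+K\lesssim\Sig$, the Marcinkiewicz--Zygmund inequality gives, for any matrix $H$,
\begin{equation}\label{MZ}
\|HZb\|_p+\|H\varepsilon\|_p\lesssim\mu|H\Sig^{1/2}| .
\end{equation}
Whittle's inequality \cite{Whi} states that $\|\varepsilon^\top Q\varepsilon-E[\varepsilon^\top Q\varepsilon]\|_p\lesssim\mu^2|Q|$, and $|Q|\lesssim d_l$. Also $|b^\top Z^\top QZb|\lesssim d_l|b|^2$. The cross term is bounded by conditioning on one factor and using \eqref{MZ} twice. If $\kappa=0$, then $W$ is $K^{1/2}$ times a vector of independent Gaussian variables and is handled like $\varepsilon$. This proves \eqref{forms} for $\kappa=0$.

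Let $\kappa>0$. For predictable $\varphi$ with values in a Hilbert space, the Burkholder--Davis--Gundy and Kunita inequalities \cite{MR} give
\[
\Big\|\int\varphi\,dL\Big\|_p\lesssim\|L(1)\|_p\Big\{\Big(\int\|\varphi(u)\|_p^2du\Big)^{1/2}+\Big(\int\|\varphi(u)\|_p^pdu\Big)^{1/p}\Big\}.
\]
Consequently,
\begin{equation}\label{kunita}
\Big\|\int_{-\infty}^T\varphi\,dL\Big\|_p\lesssim\|L(1)\|_p\sup_u\frac{\|\varphi(u)\|_p}{\omega(u)} .
\end{equation}
By Lemma \ref{words}(1),(3),
\[
|k(u)^\top y|\lesssim\chi\omega(u),\quad
|\Sig^{1/2}Qk(u)|^2\lesssim d_l\omega(u)^2,\quad
|k(u)^\top Qk(u')|\lesssim d_l\omega(u)\omega(u').
\]
The first bound and \eqref{kunita} control $y^\top W$. The second, together with \eqref{MZ} and \eqref{kunita}, controls $(Zb+\varepsilon)^\top QW$. By It\^o's formula, $\sigma_0^{-2}(W^\top QW-E[W^\top QW])$ equals
\[
2\int_{-\infty}^T\int_{-\infty}^{u-}k(u)^\top Qk(u')\,dL(u')\,dL(u)+\int_{-\infty}^Tk(u)^\top Qk(u)\,d\widetilde L(u).
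\]
Here $\widetilde L$ is the compensated quadratic variation of $L$, a centered L\'evy process with $\|\widetilde L(1)\|_p\lesssim\mu^2$. The third bound and \eqref{kunita} show that both integrals are $O(\mu^2d_l)$ in $L^p$. This proves \eqref{forms}. Minkowski's integral inequality, with $p=q/2$, now gives $\|\xi\|_{q/2}\lesssim w$.

Split the actual noise triple as $\vartheta'+\vartheta''$. The first part is obtained by truncating $b$, the errors and the jumps of $L$ at a fixed level and recentering. It has moments of all orders. For a high level, $\vartheta''$ has size at most $\eta\le1$ in $L^q$. Let $\xi'$ be built from $\vartheta'$. Then \eqref{forms} with $p=q$ bounds $\xi'$, and \eqref{forms} with $p=q/2$ bounds the linear part of $\xi-\xi'$. For a centered quadratic form $\mathcal Q$ of the triple and $s=\sqrt\eta$,
\[
\mathcal Q(\vartheta'+\vartheta'')-\mathcal Q(\vartheta')
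=\mathcal Q(\vartheta'')+\tfrac12\big\{\mathcal Q(s\vartheta'+\vartheta''/s)-\mathcal Q(s\vartheta'-\vartheta''/s)\big\}.
\]
Each triple on the right is of the kind considered above, with $\mu\lesssim\sqrt\eta$. Hence $\|\xi-\xi'\|_{q/2}\lesssim\eta w$, and it remains to rescale $\eta$.
\end{proof}

Independent centered elements $V_i$ of a Hilbert space satisfy $\|\sum_iV_i\|_p^2\lesssim\sum_i\|V_i\|_p^2$ for $p\ge2$. Applying this to $\xi_i'$ and $\xi_i''$ shows that
\begin{equation}\label{ui}
\{R_N^{q/2}\}_N\ \text{ and }\ \{\|\xi_i\|_{\mathcal H}^2/w_i^2\}_{i,N}\ \text{ are uniformly integrable.}
\end{equation}
For such $V_i$ with $\sum_iE[\|V_i\|^2]\lesssim1$, and for $s>2$, the Fuk--Nagaev inequality (\cite{EL}; see also \cite[Corollary 2.3]{MF}) reads
\[
P\Big[\Big\|\sum_iV_i\Big\|>r\Big]\lesssim e^{-cr^2}+r^{-s}\sum_iE[\|V_i\|^s].
\]
Apply it to the centered versions of $\xi_i1\{\|\xi_i\|_{\mathcal H}\le r\}$. The centering constants sum to $O(1/r)$, so we obtain
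\begin{equation}\label{FN}
P[R_N>r]\lesssim e^{-cr^2}+\sum_iE\big[1\wedge(\|\xi_i\|_{\mathcal H}/r)^s\big],\qquad r>0 .
\end{equation}

\subsection{Quasi-observed information}

The parameter and the quasi-score need different normalizations. Put
\[
A_N:=\diag(\XX^{-1/2},\rho_1I,\rho_2,\rho_3),\qquad
\Lambda_N:=\diag(\XX^{1/2},J_1\rho_1I,J_2\rho_2,J_3\rho_3),
\]
and define
\begin{gather*}
\Phi_N(u):=\Lambda_N^{-1}(\p_\theta\HH_N)(\theta_0+A_Nu),\qquad
\Delta_N:=\Phi_N(0),\qquad\Gamma_N:=-\p_u\Phi_N(0),\\
\overline\Gamma_N:=E[\Gamma_N]=\Lambda_N^{-1}\diag(\XX,\p_v^2D(v_0))A_N .
\end{gather*}

\begin{lem}\label{info}
We have $|\overline\Gamma_N^{-1}|\lesssim1$. If $\rho_1\to0$, then $\Gamma_N-\overline\Gamma_N=O_p(\rho_1)$ and, uniformly over bounded sets of $u$,
\[
\p_u^2\Phi_N(u)=O_p(\rho_1),\qquad\p_u^3\Phi_N(u)=O_p(\rho_1^2).
\]
\end{lem}

\begin{proof}
Let $z=(z_1,z_2,z_3)$ satisfy $|z_l|\le J_l\rho_l$. Apply the quadratic case of Lemma \ref{determ} with $F(v)=z^\top v$, $R=1$ and $a=N\rho_1$. It shows that block $l$ of $(\p_v^2D(v_0))^{-1}z$ is $O(\rho_l)$. This is the first claim.

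By Lemma \ref{words}(1), $B(v)\asymp I$ and $B$ has bounded derivatives. The $\beta$-block of $\Phi_N$ is $U(v)-B(v)x$. It is affine in $x$, and each derivative in another coordinate of $u$ contributes a factor at most $\rho_1$. By \eqref{sob} it satisfies the claims. Block $l$ of $\Phi_N$ is
\[
(J_l\rho_l)^{-1}\p_l\big\{-D(v)+M(v)+x^\top U(v)-\tfrac12x^\top B(v)x\big\}.
\]
For $1\le k\le3$, the $k$th $u$-derivative of the $D$-term is $O(\rho_1^{k-1})$ by \eqref{Dder} and \eqref{compat}. That of the $M$-term is $O(R_N\rho_1^k)$ by \eqref{sob}. The last two terms carry the factor $(J_l\rho_l)^{-1}\le N^{-1/2}\le\rho_1$. They have degree at most two in $x$, so a third derivative contributes another factor $\rho_1$.
\end{proof}

\subsection{Asymptotic normality and tail-probability estimate}

Let $\hat u_N:=A_N^{-1}(\tes-\theta_0)$. We can now state the main result.

\begin{thm}\label{main}
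Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.
\begin{enumerate}
\item If $\rho_1\to0$, then $\hat u_N=G_{N,1}+G_{N,2}+O_p(\rho_1^2)$, where
\begin{align*}
G_{N,1}&:=\overline\Gamma_N^{-1}\Delta_N,\\
G_{N,2}&:=\overline\Gamma_N^{-1}\big\{(\overline\Gamma_N-\Gamma_N)G_{N,1}+\tfrac12\p_u^2\Phi_N(0)[G_{N,1},G_{N,1}]\big\}=O_p(\rho_1).
\end{align*}
The matrices $V_N:=\cov[G_{N,1}]$ are bounded. If also $\max_iw_i\to0$, then
\begin{equation}\label{clt}
E[\phi(\hat u_N)]-E[\phi(V_N^{1/2}\mathcal N)]\to0
\end{equation}
for every continuous $\phi$ with $|\phi(u)|\lesssim1+|u|^{q/2}$, where $\mathcal N$ is a standard Gaussian vector.
\item Without any condition on $\rho_1$ or the $w_i$, for all $r>0$,
\[
P[|\hat u_N|>r]\le Ce^{-cr^2}+Cr^{-q/2}\sum_iw_i^{q/2}\le C'r^{-q/2}.
\]
Moreover, $\{|\hat u_N|^{q/2}\}_N$ is uniformly integrable.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with (2). By \eqref{decomp}, $\hat x:=\XX^{1/2}(\hat\beta_N-\beta_0)$ maximizes $x^\top U(\hat v_N)-\frac12x^\top B(\hat v_N)x$ over a set containing $0$. Thus $|\hat x|\lesssim R_N$. Next, $\hat v_N$ maximizes $F-D$, where
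\[
F(v):=M(v)+\hat x^\top U(v)-\tfrac12\hat x^\top B(v)\hat x .
\]
The last two terms are $O(R_N^2)$. By \eqref{sob}, Lemma \ref{determ} applies with $R=CR_N$ and $a=\sqrt N$. Writing $\hat\del:=\hat v_N-v_0$, we obtain for every realization of the data
\begin{equation}\label{path}
|\hat u_N|\lesssim R_N,\qquad|\hat\del_1|\lesssim R_NN^{-1/2}+|\hat\del_2| .
\end{equation}
Part (2) follows from \eqref{path}, \eqref{ui}, \eqref{FN} with $s=q$, and Lemma \ref{mom}.

For (1), note that $|A_N|\to0$, so $\tes$ is an interior point with probability tending to one. On that event $\Phi_N(\hat u_N)=0$. Taylor's formula and Lemma \ref{info} give
\[
\overline\Gamma_N\hat u_N=\Delta_N+(\overline\Gamma_N-\Gamma_N)\hat u_N+\tfrac12\p_u^2\Phi_N(0)[\hat u_N,\hat u_N]+O_p(\rho_1^2).
\]
Hence $\hat u_N=G_{N,1}+O_p(\rho_1)$. Substituting this on the right yields the expansion.

Since $a_l\le J_l\rho_l$, the vector $G_{N,1}$ is a sum of independent centered terms of norm at most $C\|\xi_i\|_{\mathcal H}$. So $V_N$ is bounded. If $\max_iw_i\to0$, then \eqref{ui} and $\sum_iw_i^2\lesssim1$ imply the Lindeberg condition. Along any subsequence on which $V_N$ converges to a limit $V$, the law of $\hat u_N$ therefore tends to that of $V^{1/2}\mathcal N$. Uniform integrability then gives \eqref{clt}.
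\end{proof}

\begin{rem}[Verification of the assumptions]\label{verify}
(a) The squares of the first terms in $\chi_i$ sum to $\dim\beta$. For a sparse individual, the second term is dominated by the first. Suppose that $\XX\gtrsim NI$, and that the fixed-effect covariates of the dense individuals are values of functions bounded in $C^2[0,T]$. A column $x$ of such an $X_i$ has $\|x\|_{(1)}^*\lesssim1$ by \eqref{taylor}. Lemma \ref{stab} and \eqref{volterra} then give $\chi_i\lesssim N^{-1/2}$, so Assumption \ref{A3}(2) holds.

(b) Under the hypotheses of \cite[Theorem 2.9]{IM}, all individuals are sparse and $\XX\asymp NI$. There $D/N$ has bounded third derivatives, its Hessian at $v_0$ has a positive definite limit, and it converges uniformly to a function bounded below by $c|v-v_0|^2$. This gives Assumption \ref{A3}. All rates and weights are of order $N^{-1/2}$, so Theorem \ref{main} contains that result. In this case the tail bound is $Ce^{-cr^2}+CN^{1-q/4}r^{-q/2}$.

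(c) Let the individuals be dense, let $Z_{ij}=1$ or $(1,t_{ij})^\top$, and let $\gamma$ list the entries of $\Psi$. Then Assumption \ref{A3}(1) holds if a fixed fraction of the individuals have nine sampling times separated by some $c>0$.

Indeed, Kullback--Leibler divergence decreases under marginalization, so we may keep only these nine observations. For $t<t'$, the covariance is $-\sigma^2e^{\lam t}e^{-\lam t'}/(2\lam^3)$ plus terms that are affine in $t$ or in $t'$. Take second divided differences in $t$ over the first triple of times, and in $t'$ over the second or the third triple. The two resulting numbers are bounded away from zero. Their ratio is $\int e^{-\lam t}d\pi_2/\int e^{-\lam t}d\pi_3$, for probability measures $\pi_2,\pi_3$ on the convex hulls of those triples. The logarithm of the ratio has $\lam$-derivative at least $c$. Hence $\lam$, and then successively $\sigma^2$, $\Psi$ and $\sigma_\ep^2$, are Lipschitz functions of the $9\times9$ covariance matrix.
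\end{rem}

\section{Stepwise Gaussian quasi-likelihood analysis}\label{sec:step}

The three-stage procedure of \cite{IM} extends once its first stage is weighted. Fix $v_*\in\Theta_v$ and put $\Omega_i:=\Sig_i(v_*)$. For sparse individuals, the choice $\Omega_i=I$ made in \cite{IM} is also allowed.
\begin{description}
\item[Stage 1] $\widetilde\beta_{N,1}$ minimizes $\sum_i|\Omega_i^{-1/2}(Y_i-X_i\beta)|^2$ over $\overline\Theta_\beta$.
\item[Stage 2] $\widetilde v_N$ maximizes $\HH_N(\widetilde\beta_{N,1},\cdot)$ over $\overline\Theta_v$.
\item[Stage 3] $\widetilde\beta_N$ maximizes $\HH_N(\cdot,\widetilde v_N)$ over $\overline\Theta_\beta$.
\end{description}
Let $\widetilde u_N:=A_N^{-1}((\widetilde\beta_N,\widetilde v_N)-\theta_0)$.

\begin{thm}
Under Assumptions \ref{A1}--\ref{A3}, Theorem \ref{main}(2) holds for $\widetilde u_N$. If $\rho_1\to0$, then $\widetilde u_N=\hat u_N+O_p(\rho_1)$. If also $\max_iw_i\to0$, then \eqref{clt} holds for $\widetilde u_N$.
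\end{thm}

\begin{proof}
Append $\XX^{-1/2}X_i^\top\Omega_i^{-1}e_i$ to $\xi_i$. Lemma \ref{mom} remains valid. Since $\Omega_i\asymp\Sig_i$, we have $|\XX^{1/2}(\widetilde\beta_{N,1}-\beta_0)|\lesssim R_N$. The proof of \eqref{path} then gives $|\widetilde u_N|\lesssim R_N$, and the first claim follows.

Let $\rho_1\to0$. With probability tending to one, the $\beta$-block of $\Phi_N(\widetilde u_N)$ vanishes by Stage 3. By Stage 2, the other blocks vanish when $\widetilde\beta_N$ is replaced by $\widetilde\beta_{N,1}$. This replacement changes them by $O(R_N^2N^{-1/2})$. Thus $\Phi_N(\widetilde u_N)=O_p(\rho_1)$, and Lemma \ref{info} yields $\widetilde u_N=G_{N,1}+O_p(\rho_1)$. The remaining claims follow as in Theorem \ref{main}.
\end{proof}

\section{Sharpness of the conditions}\label{sec:sharp}

\subsection{The moment condition}

\begin{thm}\label{moments}
Let Assumptions \ref{A1} and \ref{A3}(1) hold, with all individuals sparse. Suppose that $|X_i|\lesssim1$, $\XX\gtrsim NI$ and $\sum_iZ_i^\top Z_i\gtrsim NI$, and that every $\ep_{ij}$ has the law of $\ep$. No moments beyond the second are assumed. For each $m>2$, the following are equivalent.
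\begin{enumerate}
\item The tail-probability estimate \eqref{tail} holds.
\item $\sup_NE[|\sqrt N(\tes-\theta_0)|^m]<\infty$.
\item $P[|b_1|>x]+P[|\ep|>x]+\nu(\{|z|>x\})=O(x^{-m-2})$ as $x\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Markov's inequality gives (2)$\Rightarrow$(1).

(3)$\Rightarrow$(2). Assumption \ref{A2} holds with $q=4$, and Assumption \ref{A3}(2) holds by Remark \ref{verify}(a). Each $W_i(t_{ij})$ is centered and infinitely divisible, with bounded variance. For large $x$, its L\'evy measure gives the set $\{|z|>x\}$ mass at most
\[
\int_{-\infty}^T\nu(\{|z|>cx/\omega(u)\})du\lesssim x^{-m-2}.
\]
Remove the jumps larger than $x$. By Kunita's inequality, the remainder has $s$th absolute moment $O(x^{s-m-2})$ for $s>m+2$. Markov's inequality now bounds the tail of $W_i$, and we get $P[|e_i|>x]\lesssim x^{-m-2}$.

We have $\|\xi_i\|_{\mathcal H}\lesssim N^{-1/2}(1+|e_i|^2)$. Use \eqref{path} and \eqref{FN} with $s>m/2+1$ to obtain
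\[
P[\sqrt N|\tes-\theta_0|>r]\lesssim e^{-cr^2}+N(r\sqrt N)^{-m/2-1}.
\]
As $\Theta$ is bounded, this probability vanishes for $r>C\sqrt N$. Since $m>2$,
\[
E[|\sqrt N(\tes-\theta_0)|^m]\lesssim1+N^{1/2-m/4}\int_0^{C\sqrt N}r^{m/2-2}dr\lesssim1 .
\]

(1)$\Rightarrow$(3). If the estimate of $\sigma_\ep^2$ is interior, then $\p_3\HH_N(\tes)=0$, that is,
\[
\sum_i|\Sig_i(\hat v_N)^{-1}(Y_i-X_i\hat\beta_N)|^2=\sum_i\tr(\Sig_i(\hat v_N)^{-1})\lesssim N .
\]
This forces $\max_i|e_i|\le C\sqrt N$. Thus (1) with $r=c\sqrt N$ gives $P[\max_i|e_i|>C\sqrt N]\lesssim N^{-m/2}$. By independence, $\sum_iP[|e_i|>C\sqrt N]\lesssim N^{-m/2}$ for large $N$. The three components of $e_i$ are independent with bounded variances. With $x:=2C\sqrt N$, it follows that
\begin{equation}\label{avg}
\frac1N\sum_i\big(P[|\ep_i|>x]+P[|Z_ib_i|>x]+P[|W_i|>x]\big)\lesssim x^{-m-2}.
\end{equation}
This bounds the tail of $\ep$. For every fixed vector $b$, the conditions on the $Z_i$ imply $|Z_ib|\ge c|b|$ for at least $cN$ indices. So \eqref{avg} also bounds $P[c|b_1|>x]$.

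Assumption \ref{A3}(1) in the direction $\sigma^2$ gives $\sum_i|K_i|^2\gtrsim N$. Since $|K_i|\lesssim t_{in_i}^2$, at least $cN$ individuals have $t_{in_i}\ge c$. For these, the last coordinate of $k_i(u)$ is bounded below on $[-1,0]$. The L\'evy measure of $W_i(t_{in_i})$ therefore gives $\{|z|>2x\}$ a mass $\pi_i$ with
\[
\nu(\{|z|>C'x\})\le\pi_i\lesssim x^{-2}.
\]
The part of $W_i(t_{in_i})$ without these jumps has bounded second moment. Considering the event of exactly one such jump gives $P[|W_i|>x]\ge\pi_i/2$ for large $N$. Thus \eqref{avg} bounds the tail of $\nu$. Monotonicity extends the three bounds to all large $x$.
\end{proof}

\subsection{The balance of the design}

Call the design \emph{regular} if there is a constant $C_1$ with the following property. Whenever $n_i>C_1$, each subinterval of $[0,T]$ of length $Tn_i^{-1/4}$ contains between $n_i^{3/4}/C_1$ and $C_1n_i^{3/4}$ of the times $t_{ij}$. For example, the grids $t_{ij}=jT/n_i$ are regular for any choice of the $n_i$.

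\begin{thm}\label{balance}
Let Assumptions \ref{A1}--\ref{A3} hold for a regular design.
\begin{enumerate}
\item The rate for $\sigma^2$ satisfies
\[
\rho_2\asymp\Big(\sum_in_i^{1/4}\Big)^{-1/2}\quad\text{if }\kappa=0,\qquad
\rho_2\asymp\frac{(\sum_in_i^{1/2})^{1/2}}{\sum_in_i^{1/4}}\quad\text{if }\kappa>0 .
\]
\item There is no subsequence along which $a_2^2/N\to\infty$ and $\hat\sigma_N^2-\sigma_0^2=o_p(\rho_2)$.
\item If $\kappa>0$, then
\begin{align*}
\hat v_N-v_0=o_p(1)&\iff\max_in_i^{1/4}\Big/\sum_in_i^{1/4}\to0,\\
\sqrt N(\hat v_N-v_0)=O_p(1)&\iff N\sum_in_i^{1/2}=O\Big(\Big(\sum_in_i^{1/4}\Big)^2\Big).
\end{align*}
\end{enumerate}
\end{thm}

\begin{proof}
(1) We show that
\begin{equation}\label{orders}
f_i\asymp1+\bar g_i\asymp1+\tr\big((\Sig_i^{-1}K_i)^4\big)\asymp\Big(1+\int g_i^2du\Big)^{1/2}\asymp n_i^{1/4}.
\end{equation}
Only large $n=n_i$ needs an argument, so the individual is dense. Put $\ell:=Tn^{-1/4}$. Since $K\lesssim\Sig$, inequality \eqref{lever} gives $g(u)\lesssim n^{1/4}\omega(u)^2$. All the upper bounds follow.

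For the lower bounds, take a smooth function $\varphi$ supported in $(0,3)$ and equal to $1$ on $[1,2]$. For a coefficient vector $\mathbf c$, consider
\[
z(t)=\ell^{3/2}\sum_{0\le a<\lfloor T/(3\ell)\rfloor}\mathbf c_a\,\varphi(t/\ell-3a).
\]
Then $\int(z'')^2\asymp|\mathbf c|^2$, and regularity gives $\sum_jz(t_j)^2\gtrsim\ell^3n^{3/4}|\mathbf c|^2\asymp|\mathbf c|^2$. Also $(z(t_j))_j=\int_0^Tz''(u)h_udu$. By the min-max principle, $K_*$ has at least $cn^{1/4}$ eigenvalues above $c$. On the span of the corresponding eigenvectors, intersected with $\one^\perp$, Lemma \ref{stab} and \eqref{volterra} give
\[
y^\top Ky\gtrsim y^\top K_*y\gtrsim y^\top\Sig y .
\]
So $\Sig^{-1}K$ has at least $cn^{1/4}-1$ eigenvalues bounded away from zero. This gives the lower bounds for $f$ and for the fourth-power trace. Finally, $g(u)=\omega(u)^2g(0)$ for $u<0$, whence $\int g\lesssim(\int g^2)^{1/2}\lesssim\bar g$. This proves \eqref{orders}, and (1) follows from \eqref{rates}.

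(2) With $Q_i:=\Sig_i^{-1}K_i\Sig_i^{-1}$, the variable $2\p_2M_i(v_0)$ is the centered version of $e_i^\top Q_ie_i$. Conditioning on $W_i$ gives
\[
\var[e_i^\top Q_ie_i]\ge\var[W_i^\top Q_iW_i]
=\sigma_0^4\Big\{2\tr\big((\Sig_i^{-1}K_i)^4\big)+\kappa\int g_i^2du\Big\}.
\]
By \eqref{orders},
\begin{equation}\label{varlow}
\var[\p_2M(v_0)]\ge ca_2^2-CN .
\end{equation}

Suppose that $a_2^2/N\to\infty$ and $\hat\del_2=o_p(\rho_2)$ along a subsequence. By (1) we have $\rho_2\lesssim1$, so \eqref{path} gives $\hat\del=o_p(1)$. With probability tending to one, $\p_2\HH_N(\tes)=0$. On this event \eqref{decomp} and \eqref{sob} yield
\[
|\p_2M(v_0)|\lesssim|\p_2D(\hat v_N)|+a_2R_N|\hat\del|+R_N^2 .
\]
By \eqref{Dder}, \eqref{compat} and \eqref{path},
\[
|\p_2D(\hat v_N)|\lesssim N|\hat\del_1|+J_2|\hat\del_2|+J_{23}|\hat\del_3|
\lesssim R_N\sqrt N+J_2|\hat\del_2|=o_p(a_2).
\]
Thus $\p_2M(v_0)/a_2\to0$ in probability. Its square is uniformly integrable by \eqref{sob} and \eqref{ui}, so its variance tends to zero. This contradicts \eqref{varlow}.

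(3) Put $\tau_N:=\max_in_i^{1/4}/\sum_in_i^{1/4}$. By (1), $\tau_N^2\lesssim\rho_2^2\lesssim\tau_N$. The two design conditions therefore say that $\rho_2\to0$ and that $\sqrt N\rho_2=O(1)$, respectively. They are sufficient by Theorem \ref{main}(2).

Suppose that the first fails. Then $\rho_2\ge c$ along a subsequence, on which $a_2\ge N\rho_2$ implies $a_2^2/N\to\infty$. Consistency would contradict (2). If the second fails, then $\sqrt N\rho_2\to\infty$ along a subsequence, and again $a_2^2/N\to\infty$. Tightness of $\sqrt N\hat\del_2$ would give $\hat\del_2=o_p(\rho_2)$, contradicting (2).
\end{proof}

\begin{rem}
Take $X_{ij}=Z_{ij}=(1,t_{ij})^\top$, an unstructured $\Psi$, and dense individuals observed on equidistant grids with $n_i\ge9$. Assumption \ref{A3} holds by Remark \ref{verify}.

If all $n_i$ equal $n$, then every conclusion of Theorem \ref{main} holds with no relation between $n$ and $N$. The normalization is $\sqrt N$ for $(\gamma,\lam)$ and $\sqrt{Nn}$ for $\sigma_\ep^2$. For $\sigma^2$ it is $\sqrt Nn^{1/8}$ without jumps and $\sqrt N$ with jumps.

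Now let $n_1=N^4$ and $n_i=9$ for $i\ge2$. The GQMLE is still $\sqrt N$-consistent in the Wiener case. It is inconsistent for every driving process with $0<\kappa<\infty$. Thus additional observations on a single individual can destroy consistency.
\end{rem}

\section{Concluding remarks}

The upper bounds in this paper all come from the pathwise inequality \eqref{path}. It reduces the behavior of the global maximizer to that of one sum of independent Hilbert-space-valued variables. Lemma \ref{stab} makes this reduction uniform over the sampling times.

For individuals with unbounded $n_i$, we used independent measurement errors, a nondegenerate $\Psi$, and smooth random-effect covariates including an intercept. We proved sharpness of $\rho_2$ only for regular designs, and we have not shown that $\rho_1$ is sharp when it exceeds $N^{-1/2}$ in order. The necessity statements concern the GQMLE and not the model: in the last example, discarding the first individual restores the rate $\sqrt N$. How best to weight densely observed individuals in the presence of jumps remains open.

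\end{document}
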